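\documentclass[a4paper,11pt]{article}
\usepackage[round]{natbib}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[top=3cm,bottom=3cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Matching Choices by Speed:\\ A Short Proof of the Response-Time Criterion\\ for Revealed Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choice frequencies alone do not determine which of two options has the higher mean utility. Al\'os-Ferrer, Fehr, and Netzer showed that response times can settle the question in random utility models where response time is a decreasing function of the absolute realized utility difference. If, by every deadline, $x$ is at least as likely to have been chosen as $y$, then $x$ has at least the mean utility of $y$, and a strict inequality at one deadline makes the conclusion strict. We prove this theorem, under its original assumptions, by one substitution and a pointwise comparison. The idea is to match each choice of $y$ with the choice of $x$ that has the same rank in speed. The proof needs no auxiliary distribution, no theorem on stochastic dominance, no integration by parts, and no separate treatment of zero response times. The same substitution gives the authors' out-of-sample results for symmetric and for Fechnerian noise.
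\end{abstract}

\section{Introduction}

When utility is random, the option that is chosen more often need not be better on average. Frequent small advantages can be outweighed by rare large disadvantages, and a choice shows only the sign of the realized utility difference. Response times can supply information on its size, provided that larger differences lead to faster decisions.

\citet{AFN18}, henceforth AFN, turned this observation into a criterion for revealed preference.\footnote{The paper was later published as \citet{AFN21}. Our references to statements and proofs are to the text of October 2018, posted on arXiv in November 2018.} They assume that response time is an unknown decreasing function of the absolute realized utility difference, the same function whichever option is chosen. Their main result (Theorem \ref{Thm.Main} below) is that $x$ has at least the mean utility of $y$ if, by every deadline, $x$ is at least as likely to have been chosen as $y$. The noise need not be symmetric or belong to any parametric family.

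In this paper, we give a simpler proof of that result. For an intuition, consider seven trials. Option $x$ is chosen five times, after $1$, $3$, $8$, $9$, and $10$ seconds, and option $y$ is chosen twice, after $2$ and $4$ seconds. The choices of $y$ are faster on average, yet $y$ is not ahead at any deadline. Match the fastest choice of $y$ with the fastest choice of $x$, and the second fastest with the second fastest. In each pair, the choice of $x$ is the faster one and therefore comes from the larger absolute utility difference. Each pair thus favors $x$ on balance, and the three unmatched trials favor $x$ as well.

Our proof is this argument with probability shares in place of ranks. For each share $s$, we ask how long it takes until a share $s$ of all trials has ended in a choice of $x$, and we ask the same for $y$. The criterion says that the first time never exceeds the second. Taking $s$ as the variable of integration in the mean utility difference then makes the integrand non-negative at every point.

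The earlier arguments, by AFN and by \citet{BLN26}, first convert the criterion into an inequality between the two tails of the unobserved utility distribution, and then pass from that inequality to the mean. We go to the mean directly. The tool, comparing distributions at equal ranks, is classical \citep{Lehmann55}. All three theorems below are due to AFN, and our contribution is the proof of the first.

Section \ref{Sec.Model} recalls the model. Section \ref{Sec.Reveal} proves the main theorem and then applies the same substitution to symmetric and to Fechnerian noise. Section \ref{Sec.Lit} compares the proof with its predecessors, including the shortcut offered by the tail formula for an expectation, and Section \ref{Sec.Conclusion} concludes.

\section{Formal Setting and Definitions}\label{Sec.Model}

The setting is that of AFN. There is a finite set $X$ of options, and $C$ is the set of ordered pairs of distinct options. Choices are observed on a non-empty set $D\subseteq C$ that contains $(y,x)$ whenever it contains $(x,y)$.

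\begin{definition}
A \emph{stochastic choice function with response times} (SCF-RT) $(p,f)$ specifies, for every $(x,y)\in D$, a number $p(x,y)>0$ and a strictly positive probability density $f(x,y)$ on $[0,\infty)$, where $p(x,y)+p(y,x)=1$.
\end{definition}

Here $p(x,y)$ is the probability that $x$ is chosen over $y$. Given this choice, response time has density $f(x,y)$ and distribution function $F(x,y)$. The share of all trials that have ended in a choice of $x$ by time $t$ is therefore
\[M(x,y)(t)=p(x,y)F(x,y)(t).\]
It rises continuously and strictly from $M(x,y)(0)=0$ to the limit $M(x,y)(\infty)=p(x,y)$.

\begin{definition}
A \emph{random utility model with a chronometric function} (RUM-CF) $(u,g,r)$ consists of a utility function $u:X\to\RR$, a probability density $g(x,y)$ on $\RR$ for every $(x,y)\in C$, and a function $r:(0,\infty)\to[0,\infty)$. The densities satisfy:
\begin{description}
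\item[\normalfont(RUM.1)] $g(x,y)$ has the finite mean $v(x,y)=u(x)-u(y)$;
\item[\normalfont(RUM.2)] $g(y,x)(v)=g(x,y)(-v)$ for every $v$;
\item[\normalfont(RUM.3)] $g(x,y)$ has connected support.
\end{description}
The function $r$ is continuous, decreases strictly as long as it is positive, and has limit $\infty$ at $0$ and limit $0$ at $\infty$.
\end{definition}

In each trial, a utility difference $v$ is drawn from $g(x,y)$. Option $x$ is chosen if $v>0$, and the decision takes time $r(|v|)$. We write $G(x,y)$ for the distribution function of $g(x,y)$. By (RUM.3), it takes each value in $(0,1)$ exactly once. Although $r$ may vanish for large arguments, each $t>0$ has a unique preimage $r^{-1}(t)>0$. We put $r^{-1}(\infty)=0$, so that $r^{-1}$ is strictly decreasing on $(0,\infty]$.

\begin{definition}
A RUM-CF $(u,g,r)$ \emph{rationalizes} $(p,f)$ if
\begin{equation}\label{Eq.Rat}
1-G(x,y)\bigl(r^{-1}(t)\bigr)=M(x,y)(t)\qquad\text{for all $(x,y)\in D$ and $t\in(0,\infty]$.}
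\end{equation}
\end{definition}

At $t=\infty$, this is AFN's requirement that the model reproduce the choice probabilities. At finite $t$, it is their equation (1) with the denominator cleared.

\begin{definition}
Fix a class of RUM-CFs. An SCF-RT is \emph{rationalizable} in the class if some member rationalizes it. It then \emph{reveals a preference for $x$ over $y$} if $u(x)\geq u(y)$ in every such member, and a \emph{strict preference} if $u(x)>u(y)$ in every such member.
\end{definition}

\section{Revealed Preference}\label{Sec.Reveal}

\subsection{The Unrestricted Case}

For distribution functions $F_1$ and $F_2$ on $[0,\infty)$, AFN write $F_1$ $q$-FSD $F_2$ (\emph{$q$-first-order stochastic dominance}) if $F_1(t)\leq qF_2(t)$ for all $t\geq0$. They write $F_1$ $q$-SFSD $F_2$ if this inequality is also strict somewhere. For $q=p(x,y)/p(y,x)$, the relation $F(y,x)$ $q$-FSD $F(x,y)$ thus says that $M(y,x)\leq M(x,y)$.

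We need one piece of new notation. For $s\in(0,1)$, let $\tau(x,y)(s)$ be the time at which $M(x,y)$ reaches $s$. If this happens at no finite time, that is, if $s\geq p(x,y)$, let $\tau(x,y)(s)=\infty$.

\begin{theorem}[AFN, Theorem 1]\label{Thm.Main}
Let $(p,f)$ be rationalizable in the class of all RUM-CFs, let $(x,y)\in D$, and put $q=p(x,y)/p(y,x)$. If $F(y,x)$ $q$-FSD $F(x,y)$, then a preference for $x$ over $y$ is revealed in this class. If $F(y,x)$ $q$-SFSD $F(x,y)$, then a strict preference is revealed.
\end{theorem}

\begin{proof}
Fix a rationalizing model $(u,g,r)$. For $0<s\leq p(x,y)$, equation (\ref{Eq.Rat}) at $t=\tau(x,y)(s)$ and (RUM.3) show that
\begin{equation}\label{Eq.Sub}
s=1-G(x,y)(v)\quad\Longleftrightarrow\quad v=r^{-1}\bigl(\tau(x,y)(s)\bigr).
\end{equation}
This substitution, together with $r^{-1}(\tau(x,y)(s))=0$ for $s\geq p(x,y)$, gives
\begin{equation}\label{Eq.Half}
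\int_0^\infty v\,g(x,y)(v)\,dv=\int_0^1 r^{-1}\bigl(\tau(x,y)(s)\bigr)\,ds.
\end{equation}
Subtract the same equation for $(y,x)$. By (RUM.1) and (RUM.2),
\begin{equation}\label{Eq.Match}
u(x)-u(y)=\int_0^1\Bigl[r^{-1}\bigl(\tau(x,y)(s)\bigr)-r^{-1}\bigl(\tau(y,x)(s)\bigr)\Bigr]\,ds.
\end{equation}
If $M(y,x)\leq M(x,y)$, then $\tau(x,y)\leq\tau(y,x)$, so the integrand is non-negative. If also $M(y,x)(t)<M(x,y)(t)$ for some $t$, then every $s$ strictly between these two numbers satisfies $\tau(x,y)(s)<t<\tau(y,x)(s)$, so the integrand is positive on that interval.
\end{proof}

Equation (\ref{Eq.Match}) is the matching from the introduction. Under the criterion, the shares $s<p(y,x)$ index the matched pairs, and the shares between $p(y,x)$ and $p(x,y)$ index the unmatched choices of $x$.

The substitution in (\ref{Eq.Half}) requires no smoothness of the density, as one can check directly. Write $w(s)=r^{-1}(\tau(x,y)(s))$ and fix $v\geq0$. By (\ref{Eq.Rat}), we have $1-G(x,y)(w(s))=\min\{s,p(x,y)\}$. Hence $s<1-G(x,y)(v)$ implies $w(s)>v$, which in turn implies $s\leq1-G(x,y)(v)$. For $s$ drawn uniformly from $(0,1)$, the variable $w(s)$ therefore has the same distribution as the positive part of the realized utility difference. The two sides of (\ref{Eq.Half}) are the mean of this one distribution.

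\subsection{The Symmetric Case}

Theorem \ref{Thm.Main} integrates (\ref{Eq.Sub}) over all shares. AFN's other two theorems each use it at a single share. We include them to show this connection; the calculations are essentially those of AFN.

A RUM-CF is \emph{symmetric} if every $g(x,y)$ is symmetric about $v(x,y)$. For $(x,y)\in D$ with $p(x,y)>1/2$, put $t(x,y)=\tau(x,y)(p(y,x))$. This is the time at which $F(x,y)$ equals $p(y,x)/p(x,y)$.

\begin{theorem}[AFN, Theorem 2]\label{Thm.Sym}
Let $(p,f)$ be rationalizable in the class of symmetric RUM-CFs, and let $(x,y)\in C\setminus D$. Suppose that, for some $z$, one of the inequalities $t(x,z)\leq t(y,z)$ and $t(z,x)\geq t(z,y)$ holds with both sides defined. Then a preference for $x$ over $y$ is revealed in this class, and it is strict if that inequality is strict.
\end{theorem}

\begin{proof}
Fix a symmetric rationalizing model and $(a,b)\in D$ with $p(a,b)>1/2$. Symmetry gives $1-G(a,b)(2v(a,b))=G(a,b)(0)=p(b,a)$, so $2v(a,b)=r^{-1}(t(a,b))$ by (\ref{Eq.Sub}). The two inequalities thus amount to $v(x,z)\geq v(y,z)$ and $v(z,x)\leq v(z,y)$, respectively. Each says that $u(x)\geq u(y)$, and strictness carries over.
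\end{proof}

\subsection{The Fechnerian Case}

A RUM-CF is \emph{Fechnerian} if $G(x,y)(v)=\Gamma(v-v(x,y))$ for all $(x,y)\in C$, where the distribution function $\Gamma$ has a strictly positive density that is symmetric about zero. For $(x,y)\in D$ with $p(x,y)\geq1/2$, put $\theta(x,y)=\tau(x,y)(1/2)$.

\begin{theorem}[AFN, Theorem 3]\label{Thm.Fech}
Let $(x,y)\in C\setminus D$ and $(x,z),(y,z)\in D$. In every Fechnerian RUM-CF that rationalizes $(p,f)$, the probability of choosing $x$ over $y$ is
\[1-G(x,y)(0)=\begin{cases}
M(x,z)(\theta(y,z)) & \text{if } p(y,z)\geq1/2,\\
1-M(z,x)(\theta(z,y)) & \text{if } p(y,z)<1/2.
\end{cases}\]
\end{theorem}

\begin{proof}
In such a model, $1-G(a,b)(v)=\Gamma(v(a,b)-v)$, so the probability in question is $\Gamma(v(x,y))$. Since $\Gamma(0)=1/2$, (\ref{Eq.Sub}) gives $v(a,b)=r^{-1}(\theta(a,b))$ whenever $\theta(a,b)$ is defined. By (\ref{Eq.Rat}), we obtain in the first case
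\[M(x,z)(\theta(y,z))=\Gamma\bigl(v(x,z)-v(y,z)\bigr)=\Gamma(v(x,y)),\]
and in the second case
\[M(z,x)(\theta(z,y))=\Gamma\bigl(v(z,x)-v(z,y)\bigr)=1-\Gamma(v(x,y)).\qedhere\]
\end{proof}

If $p(y,z)=1/2$, then $\theta(y,z)=\infty$ and the prediction is $p(x,z)$, which AFN list as a separate case.

\section{Relation to the Literature}\label{Sec.Lit}

\subsection{Response Times}

The earlier proofs of Theorem \ref{Thm.Main} that we know of pass through the tail inequality
\begin{equation}\label{Eq.Tail}
G(x,y)(-v)\leq1-G(x,y)(v)\qquad\text{for all } v\geq0.
\end{equation}
The criterion yields this inequality directly only at points $v=r^{-1}(t)$ with $0<t<\infty$. AFN extend it to $v=0$ by continuity, and to the region where $r$ vanishes by showing that this region carries no probability. They then construct a symmetric distribution by reflecting the negative tail, compute that its mean is zero, and observe that $G(x,y)$ dominates it. Finally, they use the fact that (strict) first-order stochastic dominance orders means (strictly).\footnote{We have not been able to consult the proof printed in the journal version, which may differ.}

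\citet[Section 2.5]{BLN26} recover the criterion, in a setting with bounded response times, from a general theorem on distributional properties that are invariant under monotone transformations. That theorem also covers results of \citet{LiuNetzer23} on survey data. The property to which they apply it is (\ref{Eq.Tail}). The proof of their theorem treats the flat part of the chronometric function separately, and the passage from (\ref{Eq.Tail}) to the sign of the mean is taken as known.

That passage can be shortened by the textbook formula
\begin{equation}\label{Eq.TailMean}
u(x)-u(y)=\int_0^\infty\bigl[1-G(x,y)(v)-G(x,y)(-v)\bigr]\,dv,
\end{equation}
which makes the auxiliary distribution unnecessary. We regard the resulting proof as known, and as the right benchmark for ours. Beyond restating the criterion, it has three steps:
\begin{enumerate}
\item[(i)] Establish (\ref{Eq.TailMean}), by Fubini's theorem or integration by parts.
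\item[(ii)] Extend (\ref{Eq.Tail}) to the region where $r$ vanishes, by letting $t\to0$ in (\ref{Eq.Rat}).
\item[(iii)] For the strict claim, use continuity to spread a strict inequality from a point to an interval.
\end{enumerate}
Our proof replaces step (i) by a substitution, and steps (ii) and (iii) disappear. Step (ii) is needed because some utility levels may correspond to no positive response time. Every share $s\in(0,p(x,y))$ does correspond to one, so an integral over shares leaves nothing to extend. Step (iii) is not needed because a strict inequality between two shares already specifies an interval of shares. The cost is the definition of $\tau$. Since the benchmark is itself short, the saving is smaller against it than against the original proof.

\subsection{Quantiles and Stochastic Orders}

Our ingredients are standard. Writing a random variable as a monotone function of a uniform one, and ordering two distributions by comparing these functions pointwise, is a basic method in the theory of stochastic orders; see \citet{Lehmann55} and \citet[Section 1.A]{ShakedShanthikumar07}. Pairing the upper and lower quantiles of a single distribution, as (\ref{Eq.Match}) does, is a familiar way to study location and asymmetry \citep{Doksum75}. AFN themselves use two values of $\tau$, namely $t(x,y)$ and $\theta(x,y)$, for Theorems \ref{Thm.Sym} and \ref{Thm.Fech}. What we add is the observation that using all of its values at once proves Theorem \ref{Thm.Main}.

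\section{Conclusion}\label{Sec.Conclusion}

In a RUM-CF, response times rank trials by the size of the realized utility difference. AFN's criterion says that every choice of $y$ can be matched, rank by rank, with a choice of $x$ that is at least as fast. The mean utility difference is then an integral of non-negative terms, whichever admissible chronometric function generated the data. This is all that the proof of their theorem requires.

\end{document}
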